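\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}{\tilde\nabla}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\title{Last Iterate Divergence in Overparameterized GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that in unregularized ReLU GANs, a neighborhood that captures the last iterate of Predictive Methods or Optimistic Mirror Descent after a fixed number of steps must grow with the width $m$. For a two-layer discriminator and the Wasserstein loss, its radius is $m^{\Omega(1)}$ on every finite training set and for all constant step sizes, however close to an optimum training starts. Earlier work, which models the game as nearly bilinear, gave the radius $\tilde O(m^{-1/6})$.
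\end{abstract}

\section{Introduction}

Wide networks are almost linear in their weights \cite{jacot}, and in bilinear games the last iterates of Implicit Update (IU), Predictive Methods (PM, or extragradient), Optimistic Mirror Descent (OMD) and Consensus Optimization (CO) converge \cite{liang}. Du \cite{du} combined these facts. Modeling a GAN of width $m$ as a perturbed bilinear game, he proved that IU and PM reach a neighborhood of the optimum of radius $\tilde O(m^{-1/6})$. He asked about OMD, CO and Simultaneous Gradient Ascent (SGA). Width also yields convergence for linear discriminators \cite{balaji} and for smooth networks playing a strongly convex-concave game \cite{patel}.

We prove that no such guarantee holds for PM, OMD or SGA when the generator's samples are fed to a wide ReLU discriminator.
\begin{itemize}
\item On every finite training set, the iterates travel a distance that tends to infinity with $m$, while both networks are still almost linear in their weights. For the Wasserstein loss the distance is $m^{\Omega(1)}$ (Theorem~\ref{main}).
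\item With one data point on the line, the generated sample itself travels this far, and the discriminator never returns (Theorem~\ref{dirac}).
\item At infinite width and any depth, trajectories are almost surely unbounded (Theorem~\ref{deep}).
\end{itemize}

The negative results we know of concern special games or special starts. The Dirac-GAN of Mescheder et al.\ \cite{mescheder} has a linear discriminator, and PM solves its Wasserstein version. The divergence of extragradient in \cite{chavdarova} needs sampling noise. The closest model is that of Becker et al.\ \cite{becker}, with finitely many samples, a smooth kernel and weight decay. There the correct solution is locally stable, and an isolated sample diverges for a specially chosen initial discriminator. The closest idea is due to Thanh-Tung et al.\ \cite{thanh}: a discriminator that keeps a fixed margin must become steep as fake samples approach real ones. We assume no margin and derive the steepness from the dynamics. Infinite-width discriminators were studied in \cite{franceschi}, and \cite{luo} uses one to motivate a modification of extragradient.

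\section{Brief Overview of Du's approach}

Du writes the utility as $\theta^TC\omega+U'(\theta,\omega)$ and bounds $\nabla U'$ by $\alpha=\tilde O(m^{-1/6})$, citing the linearization lemma of Liao et al.\ \cite{liao}. Each step then contracts the distance to the optimum, up to an error $O(\alpha)$.

We do not dispute what follows from this decomposition. The difficulty is in obtaining it. In \cite{liao} both networks are evaluated on data, so only gradients with respect to weights matter. A generator instead follows the discriminator's gradient with respect to its \emph{input}, which the lemma does not control.

The ReLU tangent kernel has a cusp on the diagonal, like the Laplace kernel \cite{bietti,chen}. Suppose the data point is $0$ and the sample is $y$. Up to smoother terms, a discriminator step adds a multiple of
$$x\mapsto |x-y|-|x|.$$
The slope of this function between $0$ and $y$ does not shrink with $y$, and these slopes accumulate. So a generator that keeps approaching the data meets unbounded gradients, while a generator that stays away makes the discriminator grow. The remaining possibility is to land almost exactly on the data. We exclude it using the randomness of the initial weights.

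\section{Last Iterate Lower Bounds}

\paragraph{The game.} Fix a set $X$ of distinct points $x_1,\dots,x_n\in\mathbb R^d$. Write $\tilde x=(x,1)$, $e(v)=v/|v|$ and $\hat x=e(\tilde x)$. The discriminator has weights $\omega=(w_1,\dots,w_m)$ and computes
$$D_\omega(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\big[(w_j\cdot\tilde x)_+-(1-\tau)(w_{j,0}\cdot\tilde x)_+\big].$$
As in \cite{liao}, the $a_j$ are untrained uniform signs. The initial weights are $w_{j,0}\sim N(0,I_{d+1})$, and all these variables are independent. The constant $\tau\in(0,1]$ scales the initial function, and $\tau=1$ is the usual network. The ReLU has derivative $0$ at $0$. We write $\nabla D$ for the gradient in $x$ and $\tn D=(\nabla D,\,D-x\cdot\nabla D)$ for the gradient in $\tilde x$.

The generator is independent of these variables. Its samples at $n$ fixed latent codes form a locally Lipschitz map $y(\theta)=(y_1,\dots,y_n)\in\mathbb R^{nd}$ with Jacobian $J(\theta)$. We assume the following for a constant $\Lambda$.
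\begin{itemize}
\item[(G)] The $nd$ singular values of $J(\theta_0)$ lie in $[1/\Lambda,\Lambda]$, and $\|J(\theta)-J(\theta_0)\|\le m^{-1/8}$ when $|\theta-\theta_0|\le m^{1/50}$. Also $|y(\theta_0)|\le\Lambda$, and the $2n$ points $x_i,y_i(\theta_0)$ are at least $1/\Lambda$ apart.
\end{itemize}
In this ball, $y(\theta)$ is therefore within $m^{-1/10}$ of its linearization. The simplest example is $y=\theta$. The usual tangent kernel estimates give (G) for a random two-layer ReLU generator of width $m$ at distinct codes, with probability close to $1$ when $\Lambda$ is large.

The generator minimizes and the discriminator maximizes
$$U(\theta,\omega)=\frac1n\sum_{i=1}^n\big[\ell(D_\omega(x_i))+\ell(-D_\omega(y_i(\theta)))\big],$$
where $\ell'$ is continuous and $0<\ell'\le1$. This includes the Wasserstein loss $\ell(s)=s$ and the original logistic loss $\ell(s)=-\log(1+e^{-s})$.

Training can start arbitrarily close to a local optimum. To see this, take $\ell(s)=s$ and $y=\theta$. Move each neuron with $\min_i|w_{j,0}\cdot\hat x_i|>m^{-1/4}$ by $a_jm^{-1/2}\sum_i v_i\one\{w_{j,0}\cdot\tilde x_i>0\}$. For bounded $v_i$, this changes $\tn D(x_l)$ by $\sum_iA_{li}v_i$, where $A$ tends to the invertible Gram matrix of these $n$ half-space indicators. So some $D_{\omega^*}$ vanishes near $X$, with $|\omega^*-\omega_0|=O(\tau)$ in probability. Near $(X,\omega^*)$ the utility is $-\frac1n\sum_i(y_i-x_i)\cdot\nabla D_\omega(x_i)$, which is exactly bilinear. We are free to choose $\tau$ and $|y_i(\theta_0)-x_i|$ to be small constants.

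\paragraph{The dynamics.} Let $z=(\theta,\omega)$ and $F=(\nabla_\theta U,-\nabla_\omega U)$. We number all the points at which $F$ is evaluated. For any constants $\eta,\gamma>0$,
\begin{align*}
\text{SGA:}\quad&z_{t+1}=z_t-\eta F(z_t),\\
\text{OMD:}\quad&z_{t+1}=z_t-2\eta F(z_t)+\eta F(z_{t-1}),\qquad z_{-1}=z_0,\\
\text{PM:}\quad&z_{2t+1}=z_{2t}-\gamma F(z_{2t}),\qquad z_{2t+2}=z_{2t}-\eta F(z_{2t+1}).
\end{align*}
More generally, an \emph{explicit method} is a rule $z_t=z_0-\sum_{s<t}h_{t,s}F(z_s)$ whose fixed coefficients satisfy two conditions.
\begin{itemize}
\item[(M1)] There is a set $\mathcal I$ of \emph{retained} steps, containing all odd steps, such that $h_{t,s}\in[1/\Lambda,\Lambda]$ if $s\in\mathcal I$ or $s=t-1$, and $h_{t,s}=0$ otherwise.
\item[(M2)] For any vectors $g_s$, we have $|g_t|\le\Lambda\max_{t'\le t+1}|\sum_{s<t'}h_{t',s}g_s|$.
\end{itemize}
The three methods above are explicit, with $h_{t,s}=\eta\one\{s\in\mathcal I\}$ for $s<t-1$. Condition (M2) follows by solving the update for the newest gradient, which for OMD gives a geometric series. Heavy-ball momentum with parameter in $(-1,1)$ is also explicit. Rescaling $\theta$ allows different step sizes for the two players.

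Write $D_t=D_{\omega_t}$ and $y_{t,i}=y_i(\theta_t)$, and define
$$\mu_t=\frac1n\sum_{s<t}\sum_i h_{t,s}\,\ell'(D_s(x_i))\,\delta_{x_i},\qquad
\nu_t=\frac1n\sum_{s<t}\sum_i h_{t,s}\,\ell'(-D_s(y_{s,i}))\,\delta_{y_{s,i}}.$$
Below, $m$ is large, and the positive constants $c,C$ depend only on the fixed parameters of the problem.

\paragraph{Kernels with a cusp.} Let $\phi(x,y)$ be the angle between $\tilde x$ and $\tilde y$. A \emph{cusp kernel} is $k(x,y)=|\tilde x||\tilde y|\kappa(\phi(x,y))$, where $\kappa$ is smooth on $[0,\pi]$, $\kappa'(0)<0$, and $\kappa$ is a power series in $\cos\phi$ with nonnegative coefficients that are positive in every even degree $\ge2$. Our discriminator's tangent kernel is one, with
$$2\pi\kappa(\phi)=(\pi-\phi)\cos\phi=\big(\tfrac\pi2+\arcsin\cos\phi\big)\cos\phi.$$
Let $\Pi_x$ project orthogonally to $\tilde x$, and put $u(x,y)=e(\Pi_x\tilde y)$. For $x\ne y$, the gradient of $k$ in $\tilde x$ is
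\begin{equation}\label{gradk}
\tn k(x,y)=|\tilde y|\big(\kappa(\phi)\hat x-\kappa'(\phi)u(x,y)\big).
\end{equation}
For a signed measure $\sigma$, put $\|\sigma\|_k^2=\iint k\,d\sigma\,d\sigma$. In the first two lemmas, $k$ is any cusp kernel, $\mu$ is a measure on $X$, and $\nu\ge0$ has finite support.

\begin{lemma}\label{test}
If $|f(x_i)|\le L$ and $|f(y)-f(x_i)|\le L|y-x_i|$ for all $i$ and $y$, then $|\int f\,d(\mu-\nu)|\le CL\|\mu-\nu\|_k$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Each $g\in\mathcal H$ satisfies $|\int g\,d(\mu-\nu)|\le\|g\|_{\mathcal H}\|\mu-\nu\|_k$ and $|g(y)|\le C\|g\|_{\mathcal H}|\tilde y|$. The term of degree $2n$ in $k$ is a positive multiple of $(1+x\cdot y)^{2n}/(|\tilde x||\tilde y|)^{2n-1}$. Hence $\mathcal H$ contains the space $\mathcal P$ of functions $P(y)/|\tilde y|^{2n-1}$ with $P$ a polynomial of degree at most $2n$. Multiplying $\prod_{l\ne i}|y-x_l|^2$ by affine functions shows that $\mathcal P$ realizes arbitrary values and gradients on $X$.

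Near $x_i$, the function $-\sum_lk(y,x_l)$ is an affine function plus
$$|\kappa'(0)|\,|\tilde x_i||\tilde y|\,\phi(y,x_i)+O(|y-x_i|^2).$$
Subtract an element of $\mathcal P$ to remove all the affine parts. The result vanishes on $X$ and is at least $c\dist(y,X)$ near $X$. Add a large multiple of $\prod_l|y-x_l|^2/|\tilde y|^{2n-1}$, which is at least $c|\tilde y|$ away from $X$. We obtain an element of $\mathcal H$ that vanishes on $X$ and is at least $c\dist(y,X)$ everywhere. Thus
$$\int\dist(y,X)\,d\nu\le C\|\mu-\nu\|_k.$$
Finally, interpolate $f$ on $X$ by $g\in\mathcal P$ with $\|g\|_{\mathcal H}\le CL$. Then $|f-g|\le CL\dist(\cdot,X)$, and the claim follows.
\end{proof}

Fix $r\in(0,1]$ so small that the data points are more than $3r$ apart and $-\kappa'(\phi(x,y))\ge c$ for all $x,y$ in $V=\{y:|y-x_1|\le r\}$. For $x,y\in V\setminus\{x_1\}$, say that $y$ \emph{shadows} $x$ if
$$|y-x_1|\ge10|x-x_1|\qquad\text{and}\qquad|e(y-x_1)+e(x-x_1)|\ge\tfrac12.$$

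\begin{lemma}\label{cusp}
If $x\in V$ lies outside $X$ and the support of $\nu$, then
$$\nu\{y:y\text{ shadows }x\}\le C\Big|\int\tn k(x,p)\,d(\mu-\nu)(p)\Big|+C\|\mu-\nu\|_k.$$
\end{lemma}

\begin{proof}
Put $u_1=u(x,x_1)$ and $\lambda(y)=-|\tilde y|\kappa'(\phi(x,y))$. By \eqref{gradk},
$$g(y):=u_1\cdot\tn k(x,y)=\lambda(y)\,u_1\cdot u(x,y).$$
Let $f=\lambda$ on $V$ and $f=g$ elsewhere. Uniformly in $x$, the function $f$ is Lipschitz within distance $r$ of each data point and is $O(|\tilde y|)$. So Lemma~\ref{test} applies with $L=C$. Since $f=g$ on $X$,
$$\int g\,d(\mu-\nu)=\int f\,d(\mu-\nu)+\frac12\int_V\lambda(y)\,|u_1-u(x,y)|^2\,d\nu(y).$$
It remains to show that $|u_1-u(x,y)|\ge c$ when $y$ shadows $x$. For such $y$ we have $|e(y-x)-e(y-x_1)|\le\frac15$, so $|e(y-x)-e(x_1-x)|\ge\frac3{10}$. Now $u(x,y)=e(\Pi_x(y-x,0))$. The map $v\mapsto\Pi_x(v,0)$ has singular values in $[1/|\tilde x|,1]$, so it changes distances between directions by at most a constant factor.
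\end{proof}

Approaching $x_1$ from alternating sides does not avoid shadows.

\begin{lemma}\label{three}
Let $G_1,G_2,G_3\subset V\setminus\{x_1\}$ each have more than $2K$ points. Suppose every point of a later set is at least ten times closer to $x_1$ than every point of an earlier set. Then some point is shadowed by more than $K$ points of earlier sets.
\end{lemma}

\begin{proof}
Suppose not. Pick $p_3\in G_3$, then $p_2\in G_2$ not shadowing $p_3$, then $p_1\in G_1$ shadowing neither. The unit vectors $e_l=e(p_l-x_1)$ have pairwise sums of norm below $\frac12$. This contradicts $2e_1=(e_1+e_2)+(e_1+e_3)-(e_2+e_3)$.
\end{proof}

\paragraph{Finite width.} Now let $k$ be our discriminator's tangent kernel. The next two lemmas use a scale $B$ and an integer horizon $T$ with
$$B\ge\log m,\qquad B^{10}\le T\le m^{1/100}.$$
Call step $t$ \emph{tame} if, at every step $s\le t$, we have $|\theta_s-\theta_0|\le B$ and all $2n$ values of $\ell'$ are at least $1/B$. The samples up to step $t$ then have norm at most $CB$. Let $P_t$ list the data and all samples $y_{s,i}$ with $s\le t$. Call $P_t$ \emph{separated} if its entries are at least $T^{-7}$ apart.

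We use two standard empirical process facts. First, half-spaces form a VC class, so the maximal inequality \cite[Theorem 2.14.1]{vdv} gives
$$\E\,\Xi\le C,\qquad\text{where }\Xi=\sup_x|\tn D_0(x)|.$$
Second, consider a family of sets with $O(T)$ real parameters, in which membership is decided by $O(T)$ arithmetic operations and comparisons. Its VC dimension is $\mathsf v=O(T^2)$ \cite{goldberg}. With probability $1-1/m$, each of its sets $A$ has empirical frequency within $C\sqrt{\Pr(A)\mathsf v\log m/m}+C\mathsf v\log m/m$ of $\Pr(A)$ \cite[Theorem 5.1]{boucheron}. Integrating over level sets shows that, with probability $1-O(1/m)$, all $|w_{j,0}|\le\log m$ and
\begin{equation}\label{vc}
\Big|\frac1m\sum_j\psi(w_{j,0})\one_A(a_j,w_{j,0})-\E[\psi\one_A]\Big|\le T^2\sqrt{\frac{\Pr(A)}m}+\frac{T^3}m
\end{equation}
for all $A$ in the family. Here $\psi$ is $1$, a coordinate of $w$, or a product of two coordinates of $e(w)$. Because the bound is uniform, $A$ may depend on the trajectory.

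\begin{lemma}\label{track}
With probability $1-O(1/m)$, every tame $t\le T$ with $P_t$ separated satisfies
$$\big||\omega_t-\omega_0|^2-\|\mu_t-\nu_t\|_k^2\big|\le1$$
and, for each $x=y_{t,i}$,
$$\Big|\tn D_t(x)-\tn D_0(x)-\int\tn k(x,p)\,d(\mu_t-\nu_t)(p)\Big|\le1.$$
\end{lemma}

\begin{proof}
Write $w_{j,t}=w_{j,0}+a_jv_j/\sqrt m$. The update gives $|v_j|\le CTB\le T^2$, so up to step $t$ each neuron moves by at most $\rho=T^2/\sqrt m$. Its activation at $p$ can change only if $w_{j,0}$ lies in the slab $S_p=\{w:|w\cdot\hat p|\le\rho\}$. By \eqref{vc}, the slabs of $P_t$ together contain a fraction $O(T^3/\sqrt m)$ of the neurons. Outside the slabs of $P_{t-1}$ we have $v_j=v(w_{j,0})$, where
$$v(w)=\int\tilde p\,\one\{w\cdot\tilde p>0\}\,d(\mu_t-\nu_t)(p).$$
For a fresh Gaussian $w$, we have $\E|v(w)|^2=\|\mu_t-\nu_t\|_k^2$. Since $|\omega_t-\omega_0|^2=\frac1m\sum_j|v_j|^2$, the first claim follows from \eqref{vc}, with error $O(T^7/\sqrt m)$.

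Next, $\tn D_t(x)-\tn D_0(x)$ equals
$$\frac1m\sum_jv_j\one\{w_{j,t}\cdot\tilde x>0\}+\frac1{\sqrt m}\sum_ja_jw_{j,0}\big(\one\{w_{j,t}\cdot\tilde x>0\}-\one\{w_{j,0}\cdot\tilde x>0\}\big).$$
By the same estimates, the first sum is $\frac1{2\pi}\int(\pi-\phi(x,p))\,\tilde p\,d(\mu_t-\nu_t)+o(1)$.

The second sum involves only neurons in $S_x$, but it is not negligible. Separation gives
\begin{equation}\label{angle}
\sin\phi(p,q)\ge\frac{|p-q|}{|\tilde p||\tilde q|}\ge cT^{-7}B^{-2}\qquad\text{for distinct }p,q\in P_t.
\end{equation}
As $\Pr(S_x\cap S_p)\le C\rho^2/\sin\phi(x,p)$, the part of $S_x$ covered by other slabs has probability at most $T^{13}/m$. By \eqref{vc} it contains $O(T^{13})$ neurons, which contribute $o(1)$. On the rest of $S_x$ we have $v_j=v(\Pi_xw_{j,0})$. So the second sum is $m^{-1/2}\sum_j\Psi(a_j,w_{j,0})+o(1)$, where
$$\Psi(a,w)=aw\big(\one\{w\cdot\hat x+b>0\}-\one\{w\cdot\hat x>0\}\big),\qquad b=\frac{a\,v(\Pi_xw)\cdot\hat x}{\sqrt m}.$$
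Since $\Psi$ is supported in $S_x$, \eqref{vc} lets us replace this sum by $\sqrt m\,\E\Psi$, with error $O(T^3m^{-1/4})$. The coordinate $w\cdot\hat x$ is independent of $\Pi_xw$. Integrating it out turns the difference of indicators into $b/\sqrt{2\pi}+O(\rho^3)$, and leaves $O(\rho^2)$ in the component along $\hat x$. Hence, up to $o(1)$,
$$\sqrt m\,\E\Psi=\frac{\E\big[(v(\Pi_xw)\cdot\hat x)\,\Pi_xw\big]}{\sqrt{2\pi}}=\frac1{2\pi}\int(\hat x\cdot\tilde p)\,u(x,p)\,d(\mu_t-\nu_t).$$
By \eqref{gradk}, $2\pi\tn k(x,p)=(\pi-\phi)\tilde p+(\hat x\cdot\tilde p)u(x,p)$, which finishes the proof.
\end{proof}

The dynamics contain no noise. Even so, the initial weights supply enough randomness to keep the samples apart for polynomially many steps.

\begin{lemma}\label{sep}
With probability $1-O(T^{-1/2})$, the list $P_t$ is separated for every tame $t\le T$.
\end{lemma}

\begin{proof}
\emph{Gaussian lengths.} Write $w_{j,0}=r_j\hat w_j$, where the length $r_j$ is independent of the direction $\hat w_j$. Let $\sigma=1/\log m$. The density of $r_j$ is bounded below on $[1,2]$. Its law is therefore a mixture in which $N(\frac32,\sigma^2)$, conditioned on $[1,2]$, has weight $\xi=c\sigma$. Call the neurons drawn from this component \emph{free}. We couple their lengths with independent unconditioned $N(\frac32,\sigma^2)$ variables. The coupling fails with probability at most $2me^{-1/(8\sigma^2)}$. Reveal all signs and directions, the set of free neurons, and all other lengths.

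\emph{Exposure.} Call a free neuron \emph{hidden} at step $t$ if $|\hat w_j\cdot\hat p|>\rho$ for all $p\in P_t$, where $\rho=T^2/\sqrt m$. Simulate training with the unconditioned lengths, declaring a hidden neuron active at $p$ exactly when $\hat w_j\cdot\tilde p>0$. Stop when tameness or separation fails. If the coupling succeeds, then $r_j\ge1$ for free neurons, so the simulation agrees with the true run.

At step $t$ the samples and all displacements $w_{j,t}-w_{j,0}$ are already known. Reveal, in order, the lengths of the neurons that are no longer hidden, the values of $D_t$ at the data and the new samples, and the vector $g_t=(\nabla D_t(y_{t,i}))_i$. For $p\in P_t$,
$$\tn D_t(p)=\text{known}+\frac\tau{\sqrt m}\sum_{j\text{ hidden}}a_jr_j\hat w_j\one\{\hat w_j\cdot\tilde p>0\},\qquad D_t(p)=\tilde p\cdot\tn D_t(p).$$
So each observation is a linear functional of a Gaussian vector, chosen from earlier observations. Just before it is revealed, $g_t$ is conditionally Gaussian. The conditional variance of a functional is $\sigma^2$ times its squared distance from the span of the observed functionals. Hence, for a unit vector $b=(b_1,\dots,b_n)$,
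\begin{equation}\label{var}
\operatorname{Var}(b\cdot g_t\mid\text{past})\ge\tau^2\sigma^2\inf_Q\frac1m\sum_{j\text{ hidden}}Q(\hat w_j)^2,
\end{equation}
where
$$Q(w)=\sum_{p\in P_t}(v_p\cdot w)\one\{w\cdot\tilde p>0\}.$$
The infimum is over all $v_p\in\mathbb R^{d+1}$ such that $v_p\in(b_i,0)+\mathbb R\tilde p$ when $p=y_{t,i}$.

\emph{A Gram matrix bound.} As in \cite{allenzhu,oymak}, we isolate one activation boundary. Fix $p\in P_t$ and put $w'=\Pi_pw$. Let $\epsilon=cT^{-8}B^{-2}$ with $c$ small. By \eqref{angle}, the event that $|w'\cdot\hat q|>3\epsilon$ for all other $q\in P_t$ has probability at least $\frac12$. On this event, for $0<s<\epsilon$,
$$Q(w'+s\hat p)-2Q(w'-s\hat p)+Q(w'-3s\hat p)=v_p\cdot(w'+s\hat p).$$
Square this and integrate over $s$ and over the event, which is symmetric in $w'$. We get, for arbitrary coefficients,
\begin{equation}\label{gram}
\E Q(w)^2\ge c\epsilon|\Pi_pv_p|^2+c\epsilon^3(v_p\cdot\hat p)^2.
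\end{equation}
So the quadratic form $\xi\,\E Q(e(w))^2=\frac{\xi}{d+1}\E Q(w)^2$ has least eigenvalue at least $c\xi\epsilon^3/T\ge T^{-26}$.

Apply \eqref{vc} to the directions and the free marks, all of which were revealed at the start. With probability $1-O(1/m)$, uniformly over $P_t$, the empirical form in \eqref{var} is within $O(T^4/\sqrt m)=o(T^{-26})$ of this form in operator norm. It is therefore at least half as large. Since $|\Pi_p(b_i,0)|\ge|b_i|/|\tilde p|$, inequalities \eqref{var} and \eqref{gram} give
$$\operatorname{Var}(b\cdot g_t\mid\text{past})\ge c\sigma^2\xi\epsilon B^{-2}\ge cT^{-8}B^{-7}.$$

\emph{The next samples.} If step $t+1$ is tame, then $y(\theta_{t+1})$ is within $m^{-1/10}\le T^{-7}$ of its linearization, which has the form
$$\text{known}+\frac{h_{t+1,t}}nJ(\theta_0)J(\theta_t)^T\big(\ell'(-D_t(y_{t,i}))\,\nabla D_t(y_{t,i})\big)_i.$$
This vector is conditionally Gaussian, with variance at least $cT^{-8}B^{-9}\ge T^{-9}$ in every direction. So a given pair involving a new sample violates separation with probability $O(T^{-7}/T^{-9/2})$. The list $P_0$ is separated by (G). A union bound over $O(T^2)$ pairs completes the proof.
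\end{proof}

From now on, let $\delta=10^{-6}$. For $\log m\le B\le m^\delta$ we apply Lemmas~\ref{track} and~\ref{sep} at the three horizons
$$T_1=\lceil B^{10}\rceil,\qquad T_2=T_1^{15},\qquad T_3=T_2^{15}\le CB^{2250}=o(m^{1/100}).$$

\subsection{Divergence of PM, OMD and SGA}

Let $R=R(m)\to\infty$ satisfy $R\le m^\delta$ and $\ell'\ge m^{-\delta}$ on $[-R^3,R^3]$. Such an $R$ exists for every loss. We can take $R=m^\delta$ for the Wasserstein loss and $R=(\log m)^{1/4}$ for the logistic loss.

\begin{theorem}\label{main}
For every training set, every explicit method and every fixed $t_0$, with probability $1-o(1)$,
$$\max_{t\le t_0}|z_t-z_0|=O(\sqrt R)\qquad\text{and}\qquad\max_{t\le m^{1/100}}|z_t-z_0|>R.$$
In particular, no ball of radius $R/3$, whatever its center, contains all $z_t$ with $t\ge t_0$. For PM with the Wasserstein loss, the second maximum is at least $cR$ even if the predictive steps are omitted.
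\end{theorem}

\begin{proof}
Take $B=m^\delta$. Assume the conclusions of Lemmas~\ref{track} and~\ref{sep}, and that $\Xi\le\sqrt R$. Let $t_*$ be the first step with $|z_t-z_0|>R$. Before $t_*$, at the data and the samples,
$$|D_t(p)|\le|\tilde p|\,(\Xi+|\omega_t-\omega_0|)\le CR^2\le R^3.$$
So all steps before $t_*$ are tame. Suppose, for a contradiction, that $t_*>T_3+1$. Then $\|\mu_t-\nu_t\|_k\le2B$ for all $t\le T_3$. Call a sample retained if its step is.

\emph{Many samples approach $x_1$.} For $0<\epsilon\le r$, apply Lemma~\ref{test} with $L=1/\epsilon$ to the indicator of the ball of radius $\epsilon$ about $x_1$. We have $\mu_{T_l}(\{x_1\})\ge cT_l/B$. Each sample has $\nu_{T_l}$-mass at most $\Lambda$, and at most $n$ unretained samples have positive mass. Therefore, for $l=1,2,3$,
\begin{equation}\label{many}
\#\{\text{retained }y_{s,i}:s<T_l,\ |y_{s,i}-x_1|\le\epsilon\}\ge cT_l/B-CB/\epsilon^2.
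\end{equation}
(We weakened $1/\epsilon$ to $1/\epsilon^2$ for later use.) Let $G_1$ consist of the retained samples in $V$ from steps before $T_1$. For $l=1,2$, let $G_{l+1}$ consist of the retained samples within $T_l^{-7}/10$ of $x_1$ from steps before $T_{l+1}$. By \eqref{many}, each set has at least $B^8$ points.

By Lemma~\ref{sep}, samples from steps up to $T_l$ are at least $T_l^{-7}$ from $x_1$. So points of later sets occur at later steps and are at least ten times closer to $x_1$. By Lemma~\ref{three}, some sample $x=y_{t,i}$ with $t<T_3$ is shadowed by at least $B^8/3$ earlier retained samples.

\emph{Few samples can shadow $x$.} By (M2), $|\nabla_\theta U(z_t)|\le\Lambda B$. By (G) and tameness, $|\nabla D_t(x)|\le CB^2$. Since $x\in V$, also $|\tn D_t(x)|\le CB^2$. Lemmas~\ref{track} and~\ref{cusp} now bound the $\nu_t$-mass of the points shadowing $x$ by $CB^2$. Each earlier retained sample has mass at least $c/B$, so at most $CB^3$ of them shadow $x$. This contradiction proves $t_*\le T_3+1$.

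\emph{The first steps.} Put $M_t=\sqrt R+\max_{s\le t}|z_s-z_0|$. For $t<t_*$, Lemma~\ref{track} and $|\tn k(x,p)|\le C|\tilde p|$ give $|F(z_t)|\le C(t+1)M_t$. Thus $M_{t+1}\le C(t+1)^2M_t$. By induction, $t_*>t_0$ and $M_{t_0}=O(\sqrt R)$.

\emph{Omitting predictive steps.} Take PM and $\ell(s)=s$. We may assume that $t=t_*$ is odd and that $|z_{t-1}-z_0|\le\epsilon R$ for a small constant $\epsilon$. Then $|\nabla_\omega U(z_{t-1})|\le C(1+\epsilon R)$, so $|\omega_t-\omega_0|\le R/4$. It follows that
$$R/2\le|\theta_t-\theta_{t-1}|\le CT_3B=o(m^{1/50}).$$
This increment lies in the row space of $J(\theta_{t-1})$, so (G) gives $|y(\theta_t)|\ge cR$.

With probability $1-o(1)$, the vector $(a_jw_{j,t}/\sqrt m)_j$ has bounded norm, and $\frac1m\sum_j(w_{j,t}\cdot v)_+=1/\sqrt{2\pi}+o(1)$ uniformly over unit vectors $v$. Indeed, both hold at initialization by the law of large numbers, and $|\omega_t-\omega_0|=o(\sqrt m)$. The inner product of this vector with $\nabla_\omega U(z_t)$ is
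$$\frac1{nm}\sum_{i,j}\big[(w_{j,t}\cdot\tilde x_i)_+-(w_{j,t}\cdot\tilde y_{t,i})_+\big]\le C-cR.$$
Hence $|z_{t+1}-z_{t-1}|=\eta|F(z_t)|\ge cR$, and both $t-1$ and $t+1$ are even.
\end{proof}

\subsection{Divergence in the Dirac-GAN}

Theorem~\ref{main} does not say which player moves, or whether the iterates come back. We can answer both questions for the example of \cite{mescheder}, with its linear discriminator replaced by ours.

\begin{theorem}\label{dirac}
Let $n=d=1$, $x_1=0$, $\ell(s)=s$ and $y=\theta$, with any $y_0\ne0$. For PM, OMD and SGA, with probability $1-o(1)$:
\begin{itemize}
\item[(a)] $|y_t-y_0|>m^\delta$ for some $t\le m^{1/100}$;
\item[(b)] $|\omega_t-\omega_0|\ge c\log\log m$ for every $t\ge m^{1/100}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We show that for any $\log m\le B\le m^\delta$, with probability $1-O(1/B)$, some $t\le T_3+1$ has $|y_t-y_0|>B$. Assume $\Xi\le B$ and the conclusions of Lemmas~\ref{track} and~\ref{sep}, and suppose there is no such $t$. Put $\Delta(x,y)=2\pi\,\partial_x[k(x,y)-k(x,0)]$. By (M2) and Lemma~\ref{track},
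\begin{equation}\label{bounded}
\Big|\sum_{s<t}h_{t,s}\Delta(y_t,y_s)\Big|\le CB\qquad(t\le T_3).
\end{equation}
Here
$$2\pi\,\partial_xk(x,y)=y(\pi-|\arctan x-\arctan y|)+\sgn(y-x)\frac{1+xy}{1+x^2}.$$
Let $b(x)=\arctan x+x/(1+x^2)$, an odd increasing function with $|b|<\pi/2$. Differentiating in $y$ and including the jump at $y=x$ gives
\begin{equation}\label{delta}
\Delta(x,y)=\int_0^y\big(\pi-|b(x)-b(v)|\big)\,dv+2\sgn(x)\one\{y/x>1\}.
\end{equation}
For $x>0$, divide the integrand by $\pi-b(x)$. The quotient is at most $1-|b(v)|/\pi$ for $v<0$, at least $1+b(v)/\pi$ for $0<v<x$, and at least $1-b(v)/\pi$ for $v>x$. Put $\lambda(y)=\int_0^y(1-|b(v)|/\pi)\,dv$. Using symmetry for $x<0$, we obtain
$$\frac{\sgn(x)\Delta(x,y)}{\pi-|b(x)|}\ge\sgn(x)\lambda(y)+\frac2\pi\psi(x,y),\qquad
\psi(x,y)=\begin{cases}0&y/x<0,\\ y\arctan y&0<y/x<1,\\1&y/x>1.\end{cases}$$
Let $Z_t=\eta\sum_{s<t,\,s\in\mathcal I}\lambda(y_s)$, which is within $CB$ of $\sum_{s<t}h_{t,s}\lambda(y_s)$. Then \eqref{bounded} gives
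$$\sgn(y_t)Z_t+c\sum_{s<t,\,s\in\mathcal I}\psi(y_t,y_s)\le CB.$$
In particular $\sgn(y_t)Z_t\le CB$. The increment $Z_{t+1}-Z_t$ is $O(B)$, and it is zero or has the sign of $y_t$. So $|Z_t|=O(B)$ throughout, and
\begin{equation}\label{psi}
\sum_{s<t,\,s\in\mathcal I}\psi(y_t,y_s)\le CB\qquad(t\le T_3).
\end{equation}
Applying this to the last sample on each side of $0$ gives $\sum_{s\le T_3,\,s\in\mathcal I}\min(1,y_s^2)\le CB$, which implies \eqref{many}. As in Theorem~\ref{main}, some $y_t$ is then shadowed by $B^8/3$ earlier retained samples. Each contributes $1$ to \eqref{psi}, a contradiction.

(b) Let $B_0=\log m$ and $B_{i+1}=B_i^{10^4}$. Let $N$ be the largest index with $B_N\le m^\delta$, so that $c\log\log m\le N\le\log\log m$. With probability $1-o(1)$, the argument of (a) applies at all these scales. Let $t_i$ be the first step with $|y_t-y_0|>B_i$. Then $t_i\le CB_i^{2250}$, and Lemma~\ref{track} gives $|y_{t_i}|\le Ct_i^2B_i\le\sqrt{B_{i+1}}$. So the $t_i$ are strictly increasing. We claim that
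$$\Sigma:=\sum_{s\le t_{N-1},\,s\in\mathcal I}\min(1,|y_s|)\ge\frac{N-2}2.$$
We may assume $\Sigma\le N$. It suffices to find a retained $s\in(t_{i-1},t_i+1]$ with $|y_s|\ge1$ for each $1\le i\le N-2$, since a step lies in at most two of these intervals.

Suppose there is none. Then $t_i$ is not retained, so the method is PM and $t_i$ is even. All earlier retained samples have size at most $\sqrt{B_i}$, and their sizes sum to at most $N\sqrt{B_i}$. The jump term of \eqref{delta} therefore vanishes for them at $x=y_{t_i}$. Lemma~\ref{track} at scale $B_{i+1}$ gives $|D_{t_i}'(y_{t_i})|\le\Xi+1+CN\sqrt{B_i}=o(B_i)$. So the retained sample $y_{t_i+1}$ has size at least $B_i/2$. This contradiction proves the claim.

Now take a neuron with $a_j=1$, and let $\beta_j$ be its bias, the last coordinate of $w_j$. For all parameter values,
$$\frac{\partial U}{\partial\beta_j}=\frac{\one\{\beta_j>0\}-\one\{w_j\cdot\tilde y>0\}}{\sqrt m}.$$
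This never points toward $0$. Since $h_{t,s}\ge0$, the bias keeps its sign forever, and for every $t$,
$$|\beta_{j,t}-\beta_{j,0}|=\frac1{\sqrt m}\sum_{s<t}h_{t,s}\one\{w_{j,s}\text{ is active at exactly one of }0,\ y_s\}.$$
Steps $s\le t_{N-1}$ are tame at scale $B_N$. By \eqref{vc} and the slab estimate in Lemma~\ref{track}, the fraction of neurons that have $a_j=1$ and satisfy this event is $\frac1{2\pi}\arctan|y_s|+O(T_3^3/\sqrt m)$. For every $t>t_{N-1}$, Cauchy--Schwarz now gives
$$|\omega_t-\omega_0|\ge\frac1{\sqrt m}\sum_{j:a_j=1}|\beta_{j,t}-\beta_{j,0}|\ge c\Sigma-o(1).\qedhere$$
\end{proof}

\subsection{Divergence at Any Depth}

Consider an infinitely wide ReLU network on the input $\tilde x$, with $H\ge1$ hidden layers and all layers trained. Starting from $\phi_0=\phi$ and $\kappa_0=\cos\phi$, define
$$\cos\phi_{l+1}=\frac{\sin\phi_l+(\pi-\phi_l)\cos\phi_l}\pi,\qquad\kappa_{l+1}=\Big(1-\frac{\phi_l}\pi\Big)\kappa_l+\cos\phi_{l+1}.$$
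Its tangent kernel is $k=|\tilde x||\tilde y|\kappa_H$. Its initial function $D_0$, scaled by $\tau$, is a centered Gaussian process with covariance $\tau^2|\tilde x||\tilde y|\cos\phi_H$ \cite{jacot,bietti}. In the infinite-width model, as in \cite{franceschi},
$$D_t=D_0+\int k(\cdot,p)\,d(\mu_t-\nu_t)(p),$$
and the distance moved by the discriminator is $\|\mu_t-\nu_t\|_k$. We take the generator to be affine and to satisfy (G).

\begin{theorem}\label{deep}
In this model, for every depth, training set, loss and explicit method, almost surely
$$\sup_t\big(|\theta_t-\theta_0|+\|\mu_t-\nu_t\|_k\big)=\infty.$$
\end{theorem}

\begin{proof}
Each $\phi_l$ is smooth in $\phi\in[0,\pi]$ and equals $\phi+O(\phi^2)$. Hence $\kappa_l(0)=l+1$ and $\kappa'_{l+1}(0)=\kappa_l'(0)-(l+1)/\pi<0$. Both $1-\phi_l/\pi$ and $\cos\phi_{l+1}$ are power series in $\cos\phi_l$ with nonnegative coefficients. Those of $\cos\phi_{l+1}$ are positive in degree $1$ and in all even degrees. So $k$ is a cusp kernel.

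The covariance of $D_0$ has locally Lipschitz mixed second derivatives, so $D_0$ is almost surely $C^1$ by Kolmogorov's criterion. The interpolation argument in Lemma~\ref{test} applies to this covariance as well. It shows that the values and gradients of $D_0$ at distinct points form a nondegenerate Gaussian vector. Reveal them in the order used in Lemma~\ref{sep}. Each $y(\theta_{t+1})$ then has a conditional density, so almost surely all samples and data points are distinct.

Suppose the supremum is finite. Then the samples and the values of $D_t$ that occur are bounded, so the values of $\ell'$ are bounded below. By (M2), the gradients $\tn D_t(y_{t,i})$ are bounded too. By Lemma~\ref{cusp}, there is a finite $K$ such that no sample is shadowed by more than $K$ earlier retained samples. But $\mu_t(\{x_1\})\to\infty$, so by Lemma~\ref{test} every ball about $x_1$ contains infinitely many retained samples. We can therefore choose three successive sets as in Lemma~\ref{three}, a contradiction.
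\end{proof}

\section{Future Work: IU and CO}

Our theorems do not cover these two methods. An implicit step can land on the tip of a cusp, as soft thresholding does, so Lemma~\ref{sep} may fail for IU. In CO the discriminator is penalized for the size of the generator's gradient, so its displacement is no longer described by $\mu_t-\nu_t$. A convergence proof for either method would separate it from PM, although all three converge in bilinear games.

\section{A Note on Early Stopping}

Du suggests stopping early because further training would only move the iterate around inside a small neighborhood. Theorem~\ref{dirac} gives a stronger reason. From any fixed distance to the optimum, however small, further training throws the sample to distance $m^{\Omega(1)}$ and moves the discriminator away permanently. Monitoring the linearization gives no warning, since its error on the ball of radius $m^\delta$ is still $\tilde O(m^{\delta/3-1/6})$.

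\section{Other Future Work}

Our bounds are asymptotic, and we have not optimized $\delta$. It is open whether the iterates always reach distance $m^{1/2-o(1)}$, where linearization ends, and whether they can afterwards converge to a distant optimum. At finite width we treated one trained layer. Deeper finite networks would need analogues of Lemmas~\ref{track} and~\ref{sep}. Finally, our proofs use that old updates are never discounted. It would be useful to know how much weight decay or gradient penalty is needed to restore a neighborhood that shrinks with the width.

\end{document}
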